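# Convergence of Mirror Descent Iterates and the Shape of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mirror descent with a strongly convex mirror map that is continuous on a compact convex domain and steep at its boundary, and ask how convergence of the iterates depends on the domain. We identify a condition on the ratio of short parallel chords issuing from a boundary segment. When it holds, the iterates converge for every mirror map and every convex objective, under square summable but non-summable step sizes. This covers all domains defined by convex polynomial inequalities, whereas the classical argument covers only polytopes. In three dimensions the condition is also necessary, so either all mirror maps succeed or all fail. On the spectraplex of order at least three, and on standard group and matrix norm balls, every mirror map fails on some smooth convex objective. We also give a convergence theorem for the distributed algorithm.

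## I. Introduction

Mirror descent (MD), due to Nemirovski and Yudin [1], replaces the squared distance in the projected subgradient method by the Bregman divergence $D_\psi$ of a mirror map $\psi$ [2]. A common choice is a *steep* map, whose gradient diverges at the boundary of its domain and keeps the iterates inside. Negative entropy on the simplex and its matrix analogue on the spectraplex [3] are the standard examples.

Most analyses of MD concern function values. Motivated by Lagrangian methods and learning in games, Doan, Bose, Nguyen and Beck [4] studied the iterates themselves. They stated that centralized and distributed MD converge to an optimizer when the step sizes are square summable but not summable. Their last step takes a subsequence tending to an optimizer $x^*$ and infers that $D_\psi(x^*,x_k)$ vanishes along it. This is valid when $x^*$ is interior to the domain, but it can fail on the boundary of a disk [5], [6].

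The closest work to ours is by Pauwels [5]. For steep maps that are continuous on a compact domain, he proved that this inference is valid at every point exactly when the domain is a polytope, and he noted that other domains need different arguments. Examples of non-convergence have been obtained by designing a bad mirror map [7], [8]. Recent positive results impose Kurdyka–Łojasiewicz-type conditions on the objective [9].

We ask whether the domain itself can be responsible. *On which domains does every mirror map give convergent iterates, and are there domains on which none does?*

Our contribution is a condition on the domain alone that guarantees convergence (Theorem 1) and is necessary in dimension three (Theorem 2). We further show that no continuous steep mirror map guarantees convergence on the spectraplex and related sets (Theorem 3). The statements in [4] therefore need an additional hypothesis, and Theorem 4 supplies one for the distributed setting.

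## II. Centralized Mirror Descent

Let $\mathbb H$ be a finite-dimensional real Hilbert space, and let $\mathbb K\subset\mathbb H$ be compact and convex with nonempty interior $\mathbb D$. Throughout, a *mirror map* is a continuous function $\psi:\mathbb K\to\mathbb R$ that is continuously differentiable and $\mu$-strongly convex on $\mathbb D$, with $\|\nabla\psi(x)\|\to\infty$ as $x\to\partial\mathbb K$.

Write $\psi^*(y)=\max_{x\in\mathbb K}\{\langle y,x\rangle-\psi(x)\}$. Then $\psi^*$ is strictly convex, and $\nabla\psi:\mathbb D\to\mathbb H$ is a homeomorphism with inverse $\nabla\psi^*$ [10, Theorem 26.5]. For $z\in\mathbb K$, $x\in\mathbb D$ and $y=\nabla\psi(x)$, the Bregman divergence is

$$D_\psi(z,x)=\psi(z)-\psi(x)-\langle y,z-x\rangle=\psi(z)+\psi^*(y)-\langle y,z\rangle\ \ge\ \tfrac\mu2\|z-x\|^2. \tag{1}$$

Let $f:\mathbb H\to\mathbb R$ be convex, with subgradients bounded by $L$ on $\mathbb K$. Let $\mathbb X\subseteq\mathbb K$ be closed and convex. From $x_0\in\mathbb X\cap\mathbb D$, MD generates

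$$x_{k+1}=\operatorname*{argmin}_{z\in\mathbb X}\ \{\alpha_k\langle g_k,z\rangle+D_\psi(z,x_k)\},\qquad g_k\in\partial f(x_k). \tag{2}$$

Steepness keeps $x_k$ in $\mathbb D$, and we write $y_k=\nabla\psi(x_k)$.

For $z\in\mathbb K$ and a unit vector $w$, define the chord length

$$\rho(z,w)=\max\{r\ge0: z+rw\in\mathbb K\}.$$

It is concave in $z$. Call $w$ *inward* at $z$ if $z+rw\in\mathbb D$ for some $r>0$. Call $(p,q)$ a *boundary pair* if $p\ne q$ lie in the relative interior of a segment contained in $\partial\mathbb K$. For such a pair, let $W(p,q)$ be the set of unit vectors that are orthogonal to $q-p$ and inward at $p$.

**Definition 1.** The domain $\mathbb K$ is *twisted* if, for some boundary pair, there is a continuous curve $w:[0,\infty)\to W(p,q)$ such that, as $s\to\infty$,

$$\rho(p,w(s))\to0\qquad\text{and}\qquad\frac{\rho(q,w(s))}{\rho(p,w(s))}\ \text{ has no limit.}$$

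On the side of a cylinder the ratio equals one. On the side of a cone it equals the ratio of the distances to the apex. Section V gives more examples.

**Theorem 1.** *Suppose*

- *$\mathbb K$ is not twisted, and*
- *the step sizes are positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

*Then, for every mirror map on $\mathbb K$, the iterates in (2) converge to a minimizer of $f$ over $\mathbb X$.*

Two elementary facts will be used repeatedly. Let $\mathbb S\subseteq\mathbb K$ be compact and convex, and fix $p$ in its relative interior $\operatorname{ri}\mathbb S$. Let $\Pi(x)$ be $x$ minus its orthogonal projection on the affine hull $\operatorname{aff}\mathbb S$.

First, there is $\theta_0>0$ such that

$$p+\theta_0\Pi(x)\in\mathbb D\qquad\text{for all }x\in\mathbb D. \tag{3}$$

Indeed, this point equals $\theta_0x+(1-\theta_0)z$, where $z=p+\frac{\theta_0}{1-\theta_0}(p-x+\Pi(x))$ lies in $\mathbb S$ when $\theta_0$ is small.

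Second, call a nonnegative concave function $\phi$ on $\operatorname{ri}\mathbb S$ with $\phi(p)=1$ a *profile*. Profiles are positive and uniformly bounded, and every sequence of them has a pointwise convergent subsequence [10, Theorem 10.9]. Taking limits along segments from $p$ extends a profile to an upper semicontinuous concave function on $\mathbb S$ [10, Theorem 7.5]. If $\ell$ is positive, continuous and strictly convex on $\mathbb S$, then $\phi/\ell$ has exactly one maximizer, since the midpoint of two maximizers would give a larger value.

### A. Proof of Theorem 1

The proof has three steps. We locate a cluster point using chord lengths, join the iterates by a curve, and then apply Definition 1.

*• Locating a cluster point.*

**Lemma 1.** *Let $u_n\in\mathbb D$ converge to $u\in\mathbb S$, and suppose $D_\psi(\cdot,u_n)$ converges pointwise on $\mathbb S$ to a finite positive function $\ell$. Then $\mathbb S\subseteq\partial\mathbb K$, the unit vectors $w_n=\Pi(u_n)/\|\Pi(u_n)\|$ are well defined and inward at $p$, and $\rho(p,w_n)\to0$. If moreover $\rho(\cdot,w_n)/\rho(p,w_n)\to\phi$ on $\operatorname{ri}\mathbb S$, then $u$ is the unique maximizer of $\phi/\ell$ over $\mathbb S$.*

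*Proof.* Let $a_n$ be the affine function tangent to $\psi$ at $u_n$, so that $a_n=\psi-D_\psi(\cdot,u_n)$ on $\mathbb K$. These functions converge on $\mathbb S$, hence locally uniformly on $\operatorname{aff}\mathbb S$. In particular, $\ell$ is $\psi$ minus an affine function, so it is continuous and strictly convex.

Put $v_n=\Pi(u_n)$, which tends to zero. Then

$$\langle\nabla\psi(u_n),v_n\rangle=\psi(u_n)-a_n(u_n-v_n)\to\ell(u)>0.$$

Thus $v_n\neq0$ for large $n$. For $z\in\mathbb S$, put $r_n(z)=\rho(z,w_n)/\|v_n\|$. Evaluating $a_n\le\psi$ at the far end of the chord from $z$ gives

$$r_n(z)\langle\nabla\psi(u_n),v_n\rangle\le\psi\big(z+r_n(z)v_n\big)-a_n(z).$$

The right side is bounded, so $r_n(z)$ is bounded and $\rho(z,w_n)\to0$. Hence $z\in\partial\mathbb K$. By (3), every $w_n$ is then well defined and inward at $p$. The same inequality and the continuity of $\psi$ yield

$$\limsup_n r_n(z)\le\ell(z)/\ell(u). \tag{4}$$

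For $0<\theta<1$, let $z_\theta=(1-\theta)u+\theta p$. We have

$$z_\theta+(1-\theta)v_n=(1-\theta)u_n+\theta\Big[p+\tfrac{1-\theta}{\theta}(u-u_n+v_n)\Big].$$

The bracket lies in $\operatorname{aff}\mathbb S$ and tends to $p$, so it is eventually in $\mathbb S$. Therefore $r_n(z_\theta)\ge1-\theta$ for large $n$.

Pass to a subsequence with $r_n(p)\to r$, so that $r_n\to r\phi$ on $\operatorname{ri}\mathbb S$. Letting $\theta\downarrow0$ gives $r\phi(u)\ge1$, while (4) gives $r\phi\le\ell/\ell(u)$ on $\mathbb S$. Thus $u$ maximizes $\phi/\ell$. ∎

*• Joining the iterates by a curve.*

Let $\Delta_k=\langle y_{k+1}-y_k,x_{k+1}-x_k\rangle$, and define

$$x(k+t)=\nabla\psi^*\big((1-t)y_k+ty_{k+1}\big),\qquad0\le t\le1. \tag{5}$$

By (1), the function $t\mapsto D_\psi(z,x(k+t))$ is convex, and its derivative increases by $\Delta_k$ over $[0,1]$. It therefore stays within $\Delta_k$ of the linear interpolant of its end values. For $z=x_k$, its value and derivative vanish at $t=0$, so $\frac\mu2\|x(k+t)-x_k\|^2\le\Delta_k$.

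Consequently, if $\Delta_k\to0$, the curve (5) has the same cluster points as the iterates, and it inherits every limit of $D_\psi(z,x_k)$.

*• Deducing the theorem.*

The optimality condition in (2), tested at $x_k$, gives

$$\mu\|x_{k+1}-x_k\|^2\le\Delta_k\le\alpha_kL\|x_{k+1}-x_k\|.$$

Hence $\|x_{k+1}-x_k\|\le\alpha_kL/\mu$ and $\Delta_k\to0$. We also have the standard estimate [2], [4]

$$D_\psi(z,x_{k+1})\le D_\psi(z,x_k)-\alpha_k[f(x_k)-f(z)]+\frac{\alpha_k^2L^2}{2\mu},\qquad z\in\mathbb X. \tag{6}$$

Let $\mathbb S$ be the set of minimizers and $f^*$ the optimal value. By (6), $D_\psi(z,x_k)$ has a finite limit $\ell(z)$ for each $z\in\mathbb S$, and $\sum_k\alpha_k[f(x_k)-f^*]<\infty$.

We use the following fact from [11]: if $e_k\ge0$, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_ke_k<\infty$ and $|e_{k+1}-e_k|=O(\alpha_k)$, then $e_k\to0$. It gives $f(x_k)\to f^*$, so all cluster points lie in $\mathbb S$.

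If $\ell(z)=0$ for some $z$, then $x_k\to z$ by (1). Otherwise, Lemma 1 applies to every convergent sequence $x(s_n)$ with $s_n\to\infty$. Thus $\mathbb S\subseteq\partial\mathbb K$, and $w(s)=\Pi(x(s))/\|\Pi(x(s))\|$ is a continuous curve of inward directions with $\rho(p,w(s))\to0$.

For every $q\in\operatorname{ri}\mathbb S\setminus\{p\}$, the pair $(p,q)$ is a boundary pair and $w(s)\in W(p,q)$. Since $\mathbb K$ is not twisted, $\rho(\cdot,w(s))/\rho(p,w(s))$ converges to a single profile $\phi$. By Lemma 1, every cluster point equals the unique maximizer of $\phi/\ell$. ∎

## III. Domains on Which Every Mirror Map Fails

In this section $\mathbb X=\mathbb K$ and $f$ is smooth, so (2) reads $y_{k+1}=y_k-\alpha_k\nabla f(x_k)$.

We say that $\psi$ *fails* if there are a point $x_0\in\mathbb D$ and a convex $f\in C^\infty(\mathbb H)$, with bounded first and second derivatives, such that the iterates have no limit whenever

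$$0<\alpha_k\le1,\qquad\textstyle\sum_k\alpha_k=\infty. \tag{7}$$

Rescaling $f$ replaces the bound $1$ by any other. Failure thus covers each step size sequence in Theorem 1, as well as constant step sizes.

**Theorem 2.** *Suppose*

- *$\dim\mathbb H=3$, and*
- *$\mathbb K$ is twisted.*

*Then every mirror map on $\mathbb K$ fails.*

**Theorem 3.** *Suppose there are affine functions $b_1,b_2,c$ and continuous nonnegative functions $h_1,h_2$ on $\mathbb K$ such that*

- *$0\le c\le1$, $h_1+h_2\le1$, and $b_i^2\le h_ic$ on $\mathbb K$ for $i=1,2$,*
- *for each $i$ and each $t\in[0,1]$, some point of $\mathbb K$ has $c=t$, $b_i=\sqrt{t(1-t)}$ and $b_{3-i}=0$.*

*Then every mirror map on $\mathbb K$ fails. Moreover, for any $\epsilon\in(0,1/10)$, one can arrange that $\limsup_kh_i(x_k)\ge1-5\epsilon$ for both $i$.*

Both proofs push the iterates with slowly turning half-spaces whose boundaries pass through an optimizer. The divergence from that optimizer is then almost conserved. The principle that many small turns lose little is familiar from Hundal's example [12], and smooth convex counterexamples are built from nested convex sets in [7]. The following version works for an arbitrary mirror map. We identify linear functionals with vectors.

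**Lemma 2.** *Let $0\in\mathbb K$. Let $b_1,\dots,b_m,c$ be linear, with $c>0$ on $\mathbb D$ and $\min_ib_i/c$ unbounded above on $\mathbb D$. Fix $x_0\in\mathbb D$, $\epsilon>0$, and a coordinatewise nondecreasing sequence $\kappa^0,\kappa^1,\ldots$ in $\mathbb R^m$ with $\kappa^0_i=b_i(x_0)/c(x_0)$. There is a convex $f\in C^\infty(\mathbb H)$, with bounded first and second derivatives, for which the following hold under (7).*

*(a) $y_k=y_0+\sum_i\beta_{i,k}b_i-\gamma_kc$ for some scalars with $\beta_{i,0}=0$ and $0\le\beta_{i,k+1}-\beta_{i,k}\le1$.*

*(b) $\psi^*(y_k)$ is nonincreasing and never falls below $\psi^*(y_0)-\epsilon$.*

*(c) For each $j\ge1$ there is $k_j\ge j$ such that $b_i(x_{k_j})\ge(\kappa_i^j-1)c(x_{k_j})$ for all $i$.*

*(d) The steps $k<k_j$ at which $b_i(x_k)\ge\kappa^j_ic(x_k)$ increase $\beta_{i,k}$ by at most one in total.*

### A. Proof of Lemma 2

*• Choosing the half-spaces.*

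For $j\ge1$, pick $z_j\in\mathbb D$ with $b_i(z_j)\ge(\kappa^j_i+1)c(z_j)$ for all $i$. Define

$$\mathbb Q_j=\{x\in\mathbb D:D_\psi(z_j,x)\le D_\psi(z_j,x_0)+1\},\qquad C_j=\frac{1+\|\kappa^j-\kappa^{j-1}\|_\infty\max_{\mathbb K}c}{c(z_j)}.$$

Since $z_j$ is interior, $\psi^*-\langle\cdot,z_j\rangle$ is coercive. Hence $\mathbb Q_j$ is a compact subset of $\mathbb D$, and it contains $z_j$. The gradient $\nabla\psi$ is uniformly continuous on its convex hull. We can therefore choose an integer $M_j\ge C_j$ such that

$$M_j\,D_\psi\Big(x+\frac{C_j}{M_j}(z_j-x),\,x\Big)\le2^{-j-1}\epsilon\qquad\text{for all }x\in\mathbb Q_j. \tag{8}$$

Divide each segment $[\kappa^{j-1},\kappa^j]$ into $M_j$ equal parts, and list the division points in order as $\lambda^0,\lambda^1,\ldots$. Thus $\lambda^{l_j}=\kappa^j$ for $l_j=M_1+\dots+M_j$. Say that $l$ is in *stage $j$* if $l_{j-1}<l\le l_j$.

Put $a^l_i=b_i-\lambda^l_ic$. At each point of $\mathbb K$, this is nonincreasing in $l$. Choose $1\ge\delta_0\ge\delta_1\ge\dots>0$ with $\sum_l\delta_l\le\epsilon/2$ and

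$$\delta_{l-1}\le\min\Big\{1/M_j,\ \min_{\mathbb Q_j}c\Big\}\qquad\text{for }l\text{ in stage }j.$$

*• Choosing the objective.*

Let $\sigma\in C^\infty(\mathbb R)$ vanish on $[0,\infty)$, with $0<\sigma''\le1$ on $(-1,0)$ and $\sigma''=0$ elsewhere. Then $-1\le\sigma'<0$ on $(-\infty,0)$. Put $f_l(x)=\sum_i\sigma(a^l_i(x))$.

Let $G_l\ge1$ bound $f_l(x)$ and $|\langle\nabla f_l(x),z\rangle|$ for $x,z\in\mathbb K$, as well as the derivatives of $f_l$ of orders $1,\dots,l+1$ on $\mathbb H$. Starting from $T_0=0$, define recursively

$$\omega_l=\frac{2^{-l}\min\{1,\mu\}\,\delta_{l-1}}{(T_{l-1}+1)\,G_l},\qquad T_l=T_{l-1}+1+\frac{D_\psi(0,x_0)}{\omega_l\,\sigma(-\delta_l)}.$$

The function $f=\sum_{l\ge1}\omega_lf_l$ is convex, $C^\infty$ and Lipschitz. It satisfies $f\ge0=f(0)$ and $\|\nabla^2f\|\le\mu$. By construction,

$$(T_l+1)\sum_{n>l}\omega_nG_n\le\delta_l. \tag{9}$$

Claim (a) holds with

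$$\beta_{i,k+1}-\beta_{i,k}=\alpha_k\sum_l\omega_l\,|\sigma'(a^l_i(x_k))|. \tag{10}$$

*• Following the iterates.*

Since $\alpha_k\le1$ and $\|\nabla^2f\|\le\mu$, the usual descent argument (cf. [13]) gives, for $z\in\mathbb K$,

$$\begin{aligned}D_\psi(z,x_k)-D_\psi(z,x_{k+1})&=D_\psi(x_{k+1},x_k)+\alpha_k\langle\nabla f(x_k),x_{k+1}-z\rangle\\&\ge\alpha_k[f(x_{k+1})-f(z)].\end{aligned} \tag{11}$$

Taking $z=x_k$ shows that $f(x_k)$ is nonincreasing. Taking $z=0$ then shows that $\psi^*(y_k)$ is nonincreasing and that $\tau_kf(x_k)\le D_\psi(0,x_0)$, where $\tau_k=\sum_{n<k}\alpha_n$.

Let $k(l)$ be the first index with $\tau_k\ge T_l$, so that $\tau_{k(l)}\le T_l+1$. For $l\ge1$, the choice of $T_l$ gives $f_l(x_{k(l)})\le\sigma(-\delta_l)$. Hence

$$a^l_i(x_{k(l)})\ge-\delta_l\qquad\text{for all }i. \tag{12}$$

This also holds for $l=0$, by the choice of $\kappa^0$.

Set $k_j=k(l_j)\ge j$. Since $f_l(z_j)=0$ for $l\le l_j$, (9) gives $\tau_{k_j}f(z_j)\le1$. Summing (11) with $z=z_j$ shows that $x_k\in\mathbb Q_j$ for $k\le k_j$. Claim (c) now follows from (12), because $\delta_{l_j}\le\min_{\mathbb Q_j}c$.

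At the steps in (d), only terms with $l>l_j$ contribute to (10). Claim (d) therefore follows from (9).

*• Bounding the loss.*

Let $l$ be in stage $j$. Put $x=x_{k(l-1)}$, $\theta=C_j/M_j$ and $\hat x=(1-\theta)x+\theta z_j$. By (12) and the definition of $C_j$, we have $a^l_i(x)\ge-\theta c(z_j)$. Also $a^l_i(z_j)\ge c(z_j)$. Hence $a^n_i(\hat x)\ge a^l_i(\hat x)\ge0$ for all $n\le l$.

Each $-\nabla f_n$ is a nonnegative combination of the $a^n_i$. Using (9) for the terms $n>l$, we obtain $\langle y_{k(l)}-y_{k(l-1)},\hat x\rangle\ge-\delta_l$. Therefore, by (1),

$$\psi^*(y_{k(l)})\ge\langle y_{k(l)},\hat x\rangle-\psi(\hat x)\ge\psi^*(y_{k(l-1)})-D_\psi(\hat x,x)-\delta_l.$$

By (8), these losses sum over $l$ to at most $\epsilon$. This proves (b). ∎

### B. Proof of Theorem 2

Let $p$, $q$ and $w(s)$ be as in Definition 1, and place the origin at $p$. Let $\Lambda$ be the line through $p$ and $q$, and put $\mathbb S=\Lambda\cap\mathbb K$. A supporting hyperplane at $p$ contains $\Lambda$, so $\mathbb S\subseteq\partial\mathbb K$.

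*• Choosing the initial point.*

Along two sequences of times tending to infinity, $\rho(\cdot,w(s))/\rho(p,w(s))$ converges to profiles $\phi_1$ and $\phi_2$ with $\phi_1(q)\ne\phi_2(q)$. The ratio $\phi_2/\phi_1$ is locally Lipschitz and nonconstant on $\operatorname{ri}\mathbb S$. So it has a nonzero derivative at some $u\in\operatorname{ri}\mathbb S$ where $\phi_1$, $\phi_2$ and $\psi|_{\mathbb S}$ are all differentiable.

Choose an affine function $a$ on $\Lambda$ such that $\ell_0=\psi-a$ has the same value and derivative as $\phi_1$ at $u$. Strict convexity gives $\ell_0>\phi_1$ on $\mathbb S\setminus\{u\}$, so $\ell_0>0$ on $\mathbb S$. The point $u$ maximizes $\phi_1/\ell_0$. It does not maximize $\phi_2/\ell_0$, whose derivative at $u$ is nonzero. By compactness and uniqueness of maximizers, there is $\epsilon\in(0,\min\ell_0)$ such that

$$\frac{\phi_1}{\ell_0-\delta}\ \text{ and }\ \frac{\phi_2}{\ell_0-\delta}\ \text{ have different maximizers for all }\delta\in[0,\epsilon]. \tag{13}$$

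Let $\mathbb Y$ be the affine space of vectors $y$ with $\langle y,z\rangle=a(z)-a(0)$ on $\Lambda$. By the minimax theorem, $\inf_{\mathbb Y}\psi^*=-a(0)-\min\ell_0$. Also, $\psi^*$ is unbounded above on $\mathbb Y$. Pick $y_0\in\mathbb Y$ with $\psi^*(y_0)=-a(0)$, and set $x_0=\nabla\psi^*(y_0)$. By (1), $D_\psi(\cdot,x_0)=\ell_0$ on $\mathbb S$.

*• Turning the iterates around $\Lambda$.*

Since $\Lambda^\perp$ is a plane, $W(p,q)$ is an open arc no longer than a half circle. The length $\rho(p,\cdot)$ is bounded away from zero on compact subarcs, so $w(s)$ tends to an endpoint of the arc.

Choose orthonormal coordinates $(b,c)$ on $\Lambda^\perp$ in which this endpoint is $(1,0)$ and the arc lies in $\{c>0\}$. Extend $b$ and $c$ linearly by zero on $\Lambda$. By (3), $c>0$ on $\mathbb D$. The slope $b/c$ tends to infinity along $w(s)$, so it is unbounded on $\mathbb D$. The curve $w(s)$ visits every direction of sufficiently large slope, and hence $\rho(p,w)\to0$ as the slope of $w$ tends to infinity.

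Apply Lemma 2 with $m=1$ and $\kappa^j\to\infty$. By (a), (b) and (1), $D_\psi(\cdot,x_k)\to\ell_0-\delta$ on $\mathbb S$ for some $\delta\in[0,\epsilon]$. By (c), the slope of $\Pi(x_{k_j})$ tends to infinity, so (3) gives $\Pi(x_{k_j})\to0$.

Suppose that $x_k\to x_\infty$. Then $x_\infty\in\mathbb S$. Since $y_{k+1}-y_k$ is bounded, $\Delta_k\to0$, so the curve (5) tends to $x_\infty$ with the same limiting divergence. The slope of $\Pi(x(s))$ is continuous and unbounded above. Thus the direction of $\Pi(x(s))$ passes through every direction of large slope, at times that tend to infinity with the slope.

In particular, it passes through the tails of the two sequences of directions that define $\phi_1$ and $\phi_2$. By Lemma 1, $x_\infty$ maximizes both functions in (13), a contradiction. ∎

**Remark 1.** In every dimension, twisting is the exact obstruction to the argument of Section II. For any mirror map on a twisted domain, there is a non-convergent continuous curve that approaches a segment $\mathbb S$ while $D_\psi(z,\cdot)$ stays constant for each $z\in\mathbb S$.

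To see this, note that the choice of $\ell_0$, $\mathbb Y$ and $y_0$ did not use the dimension. For $w\in W(p,q)$, maximize $\langle y,w\rangle$ over $\{y\in\mathbb Y:\psi^*(y)\le\psi^*(y_0)\}$. Since $w$ is inward, $\langle y,w\rangle\to-\infty$ as $\|y\|\to\infty$ in this set, locally uniformly in $w$. By strict convexity, the maximizer $y(w)$ is unique and continuous in $w$. The constraint is active, and the multiplier rule makes $\Pi(\nabla\psi^*(y(w)))$ a positive multiple of $w$. The curve $\nabla\psi^*(y(w(s)))$ thus has divergence $\ell_0$ on $\mathbb S$. It approaches $\mathbb S$ by (3), and it has two cluster points by Lemma 1 and (13).

### C. Proof of Theorem 3

*• Normalization.*

Place the origin at a point of $\mathbb K$ where $c=b_1=b_2=0$. Adding a constant to $\psi$, or multiplying $\psi$ and $f$ by the same positive number, leaves the iterates unchanged. We may therefore assume $0\le\psi\le\epsilon$. Put $E=1+\epsilon$ and $y_0=c$. Since $\max_{\mathbb K}c=1$, we have $1-\epsilon\le\psi^*(y_0)\le1$.

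The function $c$ is nonnegative and nonconstant, so it is positive on $\mathbb D$. The midpoint of the two points in the second hypothesis has $b_1/c=b_2/c=\frac12\sqrt{(1-t)/t}$. Letting $t\downarrow0$ and perturbing into $\mathbb D$ shows that Lemma 2 applies with $m=2$.

*• The schedule.*

For odd $j$, keep $\kappa^j_2=\kappa^{j-1}_2$, and choose $B_j\ge j$ such that

$$\beta|\kappa^j_2|+E\le\frac{\epsilon\beta^2}{4E}\qquad\text{for all }\beta\ge B_j. \tag{14}$$

Then choose $\kappa^j_1\ge\kappa^{j-1}_1$ so large that, on $\mathbb K$,

$$b_1\ge(\kappa^j_1-1)c\quad\Longrightarrow\quad(B_j+2)\sqrt c+Ec\le\epsilon. \tag{15}$$

This is possible because $|b_1|\le\sqrt c$. For even $j$, exchange the two indices. Let $f$ be given by Lemma 2.

*• A criterion for $h_1$ to be near one.*

By (a), we can write $y_k=\beta_{1,k}b_1+\beta_{2,k}b_2+(E-\Gamma_k)c$. By (b),

$$\max_{x\in\mathbb K}\langle y_k,x\rangle\le E,\qquad\langle y_k,x_k\rangle\ge1-2\epsilon. \tag{16}$$

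At the points in the second hypothesis, the first inequality reads $\beta_{i,k}\sqrt{t(1-t)}\le E(1-t)+\Gamma_kt$. As this holds for all $t\in[0,1]$, we get $\Gamma_k\ge0$ and

$$\beta_{i,k}^2\le4E\Gamma_k. \tag{17}$$

Call $k$ *good* if, at $x_k$,

$$\beta_{2,k}b_2+Ec\le\epsilon+\epsilon\Gamma_kc.$$

For a good $k$, (16), (17) and $b_1^2\le h_1c$ give, at $x_k$,

$$1-3\epsilon\le2\sqrt{Eh_1\Gamma_kc}-(1-\epsilon)\Gamma_kc\le\frac{Eh_1}{1-\epsilon}.$$

Hence $h_1(x_k)\ge1-5\epsilon$.

*• Good indices recur.*

Fix an odd $j$. If $\beta_{2,k_j}\le B_j+2$, then $k_j$ is good by (c), (15) and $|b_2|\le\sqrt c$.

Otherwise, let $k'$ be the first index with $\beta_{2,k'}\ge B_j$. By (a), $k'\ge j$, and $\beta_{2,k}$ gains more than one between $k'$ and $k_j$. By (d), some $k\in[k',k_j)$ has $b_2(x_k)<\kappa^j_2c(x_k)$. At that iterate, (14) and (17) give

$$\beta_{2,k}b_2+Ec\le\big(\beta_{2,k}|\kappa^j_2|+E\big)c\le\epsilon\Gamma_kc,$$

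so $k$ is good.

In both cases there is a good index $k\ge j$. Thus $\limsup_kh_1(x_k)\ge1-5\epsilon$. Even values of $j$ give the same bound for $h_2$. Since $h_1+h_2\le1$ and $1-5\epsilon>1/2$, the iterates have no limit. ∎

## IV. Distributed Mirror Descent

Now let $N$ agents minimize $f=\sum_if^i$ over $\mathbb X$, where each $f^i$ is convex with subgradients bounded by $L$ on $\mathbb K$. As in [4], agent $i$ starts in $\mathbb X\cap\mathbb D$ and updates

$$v^i_k=\sum_jA_{ij}x^j_k,\qquad x^i_{k+1}=\operatorname*{argmin}_{z\in\mathbb X}\{\alpha_k\langle g^i_k,z\rangle+D_\psi(z,v^i_k)\}, \tag{18}$$

with $g^i_k\in\partial f^i(v^i_k)$.

Different agents may approach the boundary from different directions, so we use a stronger condition. Call $\mathbb K$ *straight* if, for every boundary pair, $\rho(q,w_n)/\rho(p,w_n)$ converges along every sequence $w_n\in W(p,q)$ with $\rho(p,w_n)\to0$. Interlacing two sequences shows that the limit does not depend on the sequence. A straight domain is not twisted.

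**Theorem 4.** *Suppose*

- *$\mathbb K$ is straight,*
- *the step sizes are as in Theorem 1,*
- *$D_\psi(z,\cdot)$ is convex for each $z\in\mathbb X$,*
- *$A$ is doubly stochastic, irreducible and aperiodic.*

*Then all agents in (18) converge to the same minimizer of $f$ over $\mathbb X$.*

### A. Proof of Theorem 4

*• Consensus and descent.*

This step follows [4]. Let $\bar x_k$ be the average of the agents' iterates, and put $e_k=\max_i\|x^i_k-\bar x_k\|$. As in Section II, $\|x^i_{k+1}-v^i_k\|\le\alpha_kL/\mu$. The powers of $A$ converge geometrically to the averaging matrix. Hence, for some $C$ and some $\vartheta\in(0,1)$,

$$e_k\le C\Big(\vartheta^k+\sum_{n<k}\vartheta^{k-1-n}\alpha_n\Big).$$

Thus $e_k$ is square summable, and $\sum_k\alpha_ke_k<\infty$.

Put $V_k(z)=\sum_iD_\psi(z,x^i_k)$. Applying (6) to each agent and using convexity of $D_\psi(z,\cdot)$ gives

$$V_{k+1}(z)\le V_k(z)-\alpha_k[f(\bar x_k)-f(z)]+NL\alpha_ke_k+\frac{NL^2\alpha_k^2}{2\mu}.$$

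So $V_k$ converges on the solution set $\mathbb S$ to a strictly convex function $\ell$. Since $\|\bar x_{k+1}-\bar x_k\|=O(\alpha_k)$, the fact from [11] again puts all cluster points of $\bar x_k$ in $\mathbb S$. If $\ell(z)=0$ for some $z$, all agents converge to $z$. Assume therefore that $\ell>0$.

*• Uniqueness of the cluster point.*

Let $\bar x_k\to u$ along a subsequence. The functions $D_\psi(\cdot,x^i_k)$ are pointwise bounded on $\mathbb S$ and differ from $\psi$ by affine functions. After passing to a further subsequence, they converge on $\mathbb S$ to functions $\ell^i\ge0$ with $\sum_i\ell^i=\ell$.

For at least one $i$ we have $\ell^i(u)>0$. For every such $i$, (1) gives $\ell^i>0$ on $\mathbb S$, so Lemma 1 applies. By straightness, the limiting profile $\phi$ exists and depends neither on $i$ nor on the subsequence. Hence

$$\phi(z)\,\ell^i(u)\le\phi(u)\,\ell^i(z)\qquad\text{for all }z\in\mathbb S.$$

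This inequality is trivial when $\ell^i(u)=0$. Summing over $i$ shows that $u$ is the unique maximizer of $\phi/\ell$. So $\bar x_k$ converges, and $e_k\to0$ completes the proof. ∎

## V. Examples

Every domain carries a mirror map. For instance, let $d=\dim\mathbb H$ and let $\nu(x)$ be the volume of the polar of $\mathbb K-x$. The function $\nu^{-1/d}$ is a negative power mean of affine functions, up to a constant factor. It is therefore smooth and concave on $\mathbb D$, and it tends to zero at the boundary. One may take $\psi(x)=\frac12\|x\|^2-\nu(x)^{-1/(2d)}$.

*• Straight domains.*

Suppose $\mathbb K-p$ and $\mathbb K-q$ coincide near the origin whenever $p$ and $q$ lie in the relative interior of a segment in $\mathbb K$. Then short chords at $p$ and $q$ have equal length, so $\mathbb K$ is straight. This property holds for strictly convex sets, and it is preserved by finite products and intersections.

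It also holds for $\{g\le0\}$ when $g$ is convex and real analytic on $\mathbb H$. Indeed, either $g$ is negative at both points, or it vanishes on the segment and hence on the whole line. In the second case, convexity makes $g$ constant along every parallel line.

Theorems 1 and 4 therefore cover products of balls, intersections of ellipsoids, cylinders and half-spaces, and all domains defined by finitely many convex polynomial inequalities. Planar domains are also straight, because $W(p,q)$ is a single vector.

*• Three-dimensional domains.*

A semialgebraic domain in $\mathbb R^3$ is never twisted. The chord ratio is a bounded semialgebraic function on the arc $W(p,q)$, so it has limits at both endpoints.

For a twisted domain, let $g(b)=b^2(1+\frac15\sin\log|b|)$, with $g(0)=0$. This function is continuously differentiable with $g''\ge6/5$ away from zero, so it is strictly convex. Put

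$$\mathbb K=\{(t,b,c):\ |t|\le1,\ \ g(b)\le c\le1,\ \ b^2\le(1+t)c\}.$$

Take $p=(\frac12,0,0)$ and $q=-p$. For small $b>0$, the chord from $p$ along $v=(0,b,g(b))$ ends at $p+v$. The parallel chord from $q$ ends at $q+\frac{g(b)}{2b^2}v$. The ratio $\frac12+\frac1{10}\sin\log b$ has no limit as $b\downarrow0$. By Theorem 2, every mirror map on this domain fails.

*• The spectraplex.*

Let $\mathbb K$ be the set of positive semidefinite $n\times n$ matrices $Z$ of trace one, viewed in its affine hull, with $n\ge3$. Theorem 3 applies with

$$c=Z_{33},\qquad b_i=Z_{i3},\qquad h_i=Z_{ii}.$$

The inequalities $b_i^2\le h_ic$ are $2\times2$ principal minors. The required points are $vv^{\mathsf T}$ with $v=\sqrt{1-t}\,e_i+\sqrt t\,e_3$. For every mirror map, the iterates can thus be made to move forever between arbitrarily small neighborhoods of two orthogonal rank-one matrices.

The negative von Neumann entropy is one such map, and its divergence is jointly convex. Agents with identical objectives and initial points reproduce centralized MD. Hence the first hypothesis of Theorem 4 cannot simply be deleted.

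*• Norm balls.*

For the group norm ball $\{(u,v)\in\mathbb R^2\times\mathbb R^2:\|u\|+\|v\|\le1\}$, take

$$c=\tfrac12(1-u_1-v_1),\quad b_1=\tfrac12u_2,\quad b_2=\tfrac12v_2,\quad h_1=\|u\|,\quad h_2=\|v\|.$$

Then $u_2^2=(\|u\|-u_1)(\|u\|+u_1)\le4ch_1$, and likewise for $v$. The required points are $u=(1-2t,2\sqrt{t(1-t)})$, $v=0$, and the same with $u$ and $v$ exchanged. So four is the least dimension of a semialgebraic domain on which every mirror map fails.

The hypotheses of Theorem 3 pull back to any domain that maps affinely onto this ball. This covers:

- group norm balls with at least two groups of size at least two;
- the spectral norm ball of order $n\ge2$, through $u=\frac12(Z_{11}+Z_{22},\,Z_{12}-Z_{21})$ and $v=\frac12(Z_{11}-Z_{22},\,Z_{12}+Z_{21})$;
- the nuclear norm ball of order $n\ge3$, through $u=(Z_{11},Z_{12})$ and $v=(Z_{23},Z_{33})$.

Steepness matters in all these failures. The Euclidean projected subgradient method converges on each of these sets [11].

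## VI. Conclusion

We showed that a condition on short parallel chords guarantees convergence of the MD iterates for all continuous, strongly convex, steep mirror maps. In three dimensions the condition is necessary, so the choice of mirror map has no bearing on whether convergence is guaranteed. On the spectraplex and on common norm balls, no such map guarantees convergence.

Above dimension three, we proved necessity only for the curves of Remark 1, and we do not claim that every twisted domain carries a non-convergent run of MD. An exact criterion in those dimensions, and one for barriers that are infinite on the boundary, are left for future work.
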